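# Age Optimal Sampling for Unreliable Channels without Synchronized Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** He et al. showed that a stop-and-wait sensor on a lossy channel with unknown two-way delay can minimize the Age of Information with regret $O(\ln K)$ over $K$ deliveries. Their algorithm reads only round-trip times, so it needs no clock synchronization. We determine how far this guarantee extends to nonlinear age penalties. We consider i.i.d. bounded delays, no sampling frequency constraint, and a nondecreasing penalty of at most polynomial growth. Logarithmic regret is achievable if the penalty is affine or a saturating exponential. For every other penalty and every loss probability, two fixed channels force linear worst-case regret, even when the feedback carries unsynchronized time stamps.

If the two directions are known to share one delay law, round-trip times always permit regret $O(K/\ln K)$, but often little better. On a sufficiently wide delay range, the minimax regret is $\Theta(K/\ln K)$ for the deadline penalty and $\Theta(K/\ln^{2r}K)$ for the penalty $t+(t-d)_+^r$ with integer $r\ge1$. It is not $O(K^{1-\kappa})$ for any $\kappa>0$ if the penalty is unbounded and fails to be analytic at some positive age.

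## I. Introduction

A monitor that acts on remote measurements pays for their staleness. The Age of Information (AoI) is the time since the newest delivered sample was taken, and the price is usually a nonlinear function of it, such as an estimation error or the indicator of a missed deadline.

When the channel statistics are known, optimal samplers follow a threshold rule. Sun et al. [2] proved this for reliable channels. Pan et al. [3] extended it to packet loss, two-way delay and general penalties.

When the statistics are unknown, the threshold must be learned. For linear age, Tang et al. [4] obtained minimax regret $\Theta(\ln K)$, and He et al. [1] obtained the same order with loss and two-way delay. Tsai and Wang [5] gave convergent algorithms for nonlinear penalties. Inoue et al. [6] recently treated queueing models in which exact time stamps are available.

The algorithm of [1] has a useful feature: the mean forward delay cancels from its threshold equation, which leaves only round-trip times. This matters because one-way delays cannot be separated from an unknown clock offset [7], [8]. Uysal et al. [9] observed that a clock bias leaves the optimal sampling rate unchanged for linear age and can move it for nonlinear penalties. To our knowledge, no earlier work identifies which penalties can be learned without synchronization, or what the usual remedy of assuming a symmetric link costs. We address both questions.

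- **A characterization.** Among nondecreasing penalties of at most polynomial growth, exactly the affine and saturating exponential ones can be learned on every bounded delay range without synchronization. They admit regret $O(\ln K)$, and all others force regret $\Omega(K)$ (Theorem 1).
- **Tight rates for symmetric links.** With equal delay laws and round-trip observations, the minimax regret on a wide enough delay range is $\Theta(K/\ln K)$ for a deadline. It is $\Theta(K/\ln^2K)$ for linear age with one kink, although synchronized clocks give $O(\ln K)$ for that penalty (Theorems 2 and 3).
- **Analyticity as the boundary.** On symmetric links, an unbounded penalty admits a power saving over linear regret on every delay range only if it is real-analytic. Without packet loss, this condition is also sufficient.

Our first lower bound uses the shifting argument from clock synchronization [7], [8]. It leads to a functional equation familiar from constant absolute risk aversion [10]. The symmetric case is related to density estimation from sums [11], [12]. Meister [11] showed that two densities can have the same convolution square, and our hard channels are an approximate, compactly supported form of that ambiguity.

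Section II states the model. Section III analyzes threshold rules and gives two algorithms. Section IV states the results, Section V proves them, and Section VI concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

### A. System Model

We use the model of [1] with $f_{\max}=\infty$. Each sample has a forward delay $D^F$ and is lost with probability $\alpha\in[0,1)$. Its ACK or NACK returns after a backward delay $D^B$. These three quantities are mutually independent and i.i.d. across samples. Both delays have densities supported in a range $[\epsilon,B]\subset(0,\infty)$. The round-trip time is $D=D^F+D^B$.

After each feedback message, the sensor chooses how long to wait before sampling again. Policies are causal and may be randomized. Their waiting times are bounded by a constant that may depend on the policy. We consider two kinds of observation.

- *Round trips:* the sensor sees $D$ and the ACK or NACK.
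- *Unsynchronized stamps:* it also sees $D^F+o$, where the clock offset $o$ is an unknown constant that is part of the channel.

### B. Age of Information

Let $S_k$ and $R_k$ be the sampling and reception times of the $k$-th delivered sample. The age is $A(t)=t-S_k$ on $[R_k,R_{k+1})$. Epoch $k$ is $[S_k,S_{k+1})$. It has length $L_k$ and contains $M_k$ samples, of which only the first is delivered. Let $D_k$ be the round-trip time of that first sample, and let $X_k$ be $D_k$ plus the wait that follows its ACK.

A *penalty* is a known, nondecreasing, right-continuous function $p:[0,\infty)\to[0,\infty)$ with $p(t)\le C(1+t)^m$ for some $C,m\ge0$. We write $P(t)=\int_0^tp$.

### C. Problem Formulation

Let $\lambda$ be the least long-run ratio of expected penalty to expected time when the channel is known. The regret is
$$\mathrm{Reg}_K=\mathbb E\int_{R_1}^{R_{K+1}}\big(p(A(t))-\lambda\big)\,dt .$$
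Integrating between sampling times, as in [1], changes this by $O(1)$ for each policy.

A channel is *symmetric* if $D^F$ and $D^B$ have the same law. We write $\mathrm{Reg}^\star_K$ for the minimax regret of round-trip policies over symmetric channels with given $\epsilon$, $B$ and $\alpha$.

Our lower bounds allow the policy to know $\alpha$ and $K$. Our algorithms know only $\epsilon$, $B$ and a bound $\alpha\le\bar\alpha<1$. Positive constants $c,C$ may change between occurrences and may depend on $p$, $\alpha$, $\bar\alpha$ and the delay range.

## III. Problem Resolution

### A. A Threshold Perspective

Let $V$ be the sum of $N$ independent round-trip times, where $\Pr(N=j)=(1-\alpha)\alpha^j$. This is the virtual delay of [1]. Define
$$q(t)=\mathbb E\,p(t+D^F),\qquad Q(t)=\int_0^tq,\qquad h(t)=\mathbb E\,q(t+V).$$
The functions $q$ and $h$ are continuous and nondecreasing, and
$$h(t)=(1-\alpha)q(t)+\alpha\,\mathbb E\,h(t+D).\tag{1}$$

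The rule with *threshold* $x$ waits $(x-D)_+$ after an ACK and does not wait after a NACK. Its epoch length is $L(x)=\max\{D,x\}+V$, and its average penalty is $\lambda(x)=\mathbb EQ(L(x))/\mathbb EL(x)$. Put
$$w_x(t)=\Pr(D>t)+(1-\alpha)\Pr(D\le t)\mathbf 1\{t<x\},\qquad \bar w(x)=\int_0^\infty w_x,$$
$$\Phi(x)=\int_0^\infty\big(h(x)-h(t)\big)w_x(t)\,dt.\tag{2}$$
If $D\le x$ almost surely, then $w_x$ vanishes beyond $x$, so $\Phi(x)\ge0$.

The optimality of threshold rules is due to [3]. We need the following quantitative form.

**Lemma 1.**

(i) We have $(1-\alpha)\mathbb EL(x)=\bar w(x)$ and $(1-\alpha)\mathbb EQ(L(x))=\int hw_x$. Some $\theta\in[0,2B]$ satisfies $h(\theta)=\lambda(\theta)=\min_x\lambda(x)=\lambda$.

(ii) For all $x\ge0$,
$$\bar w(\theta)\,(h(x)-\lambda)\le\Phi(x)\le\bar w(x)\,(h(x)-\lambda).\tag{3}$$

(iii) Let $G(x)=\int_\theta^x(h-\lambda)$. An epoch whose threshold $x$ is computed from earlier epochs contributes regret
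$$\Delta(x)=\mathbb EL(x)\,(\lambda(x)-\lambda)\le G(x).$$

(iv) Every policy satisfies
$$\mathrm{Reg}_K\ge(1-\alpha)\sum_{k=1}^K\mathbb E\Big[G(X_k)-\min_{x\ge D_k}G(x)\Big].$$

All our lower bounds use the next lemma, a version of Le Cam's two-point method.

**Lemma 2.** Let channels $+$ and $-$ share $\alpha$, and let their single-sample observation laws be within total variation $\tau$. Suppose that, for some $\gamma,\ell>0$,
$$h^+-\lambda^+\ge\gamma\quad\text{and}\quad h^--\lambda^-\le-\gamma\qquad\text{on }[x-\ell,x+\ell].$$
Then every policy satisfies
$$\mathrm{Reg}^+_K+\mathrm{Reg}^-_K\ge(1-\alpha)\gamma\ell K\Big({\Pr}^+(D\le x-\ell)-\frac{K\tau}{1-\alpha}\Big).$$

### B. Two Online Algorithms

Both algorithms use threshold $x_k$ in epoch $k$, start from $x_1=0$, and observe only round trips.

**Algorithm 1.** Suppose $p=c_0+c_1\varphi$ with $c_0,c_1\ge0$, where
$$\varphi(t)=t\qquad\text{or}\qquad\varphi(t)=1-e^{-\rho t},\quad\rho>0.\tag{4}$$
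Let $x_{k+1}$ be the root in $[0,2B]$ of
$$\Psi_k(x)=\frac1k\sum_{i=1}^k\int_0^\infty\big(\varphi(x)-\varphi(t)\big)\Big[\mathbf 1\{D_i>t\}+\mathbf 1\{M_i=1,\ D_i\le t<x\}\Big]dt .$$

**Algorithm 2 (symmetric links).** After $k$ epochs, proceed as follows.

1. Choose a law $\mu_k$ with a density on $[\epsilon,B]$ that minimizes, to within $1/k$, the Kolmogorov distance between $\mu_k*\mu_k$ and the empirical law of $D_1,\dots,D_k$.
2. Set $\alpha_k=\min\{\bar\alpha,\ k^{-1}\sum_{i\le k}\mathbf 1\{M_i>1\}\}$.
3. Let $x_{k+1}$ be the threshold $\theta$ of Lemma 1 for the symmetric channel $(\mu_k,\alpha_k)$.

Restricting $\mu_k$ to a countable dense set makes the choice measurable. We make no claim about the computational cost of this step.

## IV. Theoretical Analysis

We first allow arbitrary forward and backward delay laws.

**Theorem 1.** Fix a penalty $p$ and a loss probability $\alpha\in[0,1)$.

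(a) If $p=c_0+c_1\varphi$ with $\varphi$ as in (4), then Algorithm 1 has regret $O(\ln K)$, uniformly over the channels with any given delay range.

(b) Otherwise, there are two channels and a constant $c>0$ such that every policy, even with unsynchronized stamps, satisfies
$$\max\{\mathrm{Reg}_K^+,\mathrm{Reg}_K^-\}\ge cK\qquad\text{for all }K.$$

**Remark 1.** Up to scale, the functions in (4) are the mean-square errors of predicting a Wiener process and a stable Ornstein–Uhlenbeck process. With informative side observations, the Kalman error in [3, Proposition 2] has the form $c_0-1/(c_1+c_2e^{\rho t})$ with $c_1,c_2>0$. It therefore falls under (b).

Symmetry makes the one-way delay law identifiable from round trips. To measure how much this helps, we use the deadline penalty and a family of increasingly smooth kinks. For $d>0$, let
$$p_0(t)=\mathbf 1\{t\ge d\},\qquad p_r(t)=t+(t-d)_+^r,\quad r=1,2,\dots$$

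**Theorem 2.** Uniformly over symmetric channels with a given delay range, Algorithm 2 has regret

(a) $O(K/\ln K)$ for every penalty;

(b) $O(K/\ln^{2r}K)$ for $p_r$ with $r\ge1$;

(c) $O(K^{1-\kappa})$ for some $\kappa>0$, if $p$ extends holomorphically with polynomial growth to a half-strip $\{\operatorname{Re}z>0,\ |\operatorname{Im}z|<s\}$, or if $\alpha=0$ and $p$ is real-analytic on $(0,\infty)$;

(d) $O(\ln K)$ if $p$ is a polynomial with $p'>0$ on $(0,\infty)$.

**Theorem 3.** Fix $\alpha\in[0,1)$. For each penalty below there is a delay range on which the stated bound holds. It then holds on every larger range.

(a) For $p_0$, $\ \mathrm{Reg}^\star_K=\Omega(K/\ln K)$.

(b) For $p_r$ with $r\ge1$, $\ \mathrm{Reg}^\star_K=\Omega(K/\ln^{2r}K)$.

(c) If $p$ is unbounded and not real-analytic on $(0,\infty)$, then
$$\limsup_{K\to\infty}\frac{\ln \mathrm{Reg}^\star_K}{\ln K}=1 .$$

**Remark 2.** Parts (a) and (b) of the two theorems match. For $\alpha=0$ and unbounded $p$, the two parts (c) show that a power saving is possible on every delay range if and only if $p$ is real-analytic on $(0,\infty)$.

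**Remark 3.** With synchronized clocks, $p_r$ admits regret $O(\ln K)$ on symmetric links for every $r\ge1$ (Section V-B). The nearly linear regret in Theorem 3(b) is thus caused by observing only round trips.

## V. Proofs of Main Results

We use rare long delays to move the optimal threshold to a chosen place. The next lemma bounds their effect on $h$.

**Lemma 3.** If $p$ is unbounded, there are arbitrarily large $b$ such that
$$P(z)\le(z/b)^{m+2}P(b)\qquad\text{for all }z\ge b.\tag{5}$$
For such $b$, suppose each one-way delay consists of a short part, at most $b$, plus an extra $b$ with probability at most $\eta$. Let $h_{\rm sh}$ be $h$ computed from the short parts alone. Then
$$0\le h-h_{\rm sh}\le C\eta P(b)/b\qquad\text{on }[0,2b],$$
where $C$ depends only on $m$ and $\alpha$.

### A. Proof for Theorem 1

*1) Proof for (a).* The case $c_1=0$ is trivial. Otherwise $h$ is a constant plus $c'\varphi$ for some $0<c'\le c_1$.

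The summands of $\Psi_k$ are bounded and i.i.d., and the bracket has mean $w_x(t)$. Hence $\mathbb E\Psi_k(\theta)=\Phi(\theta)/c'=0$ by (3), and $\mathbb E\Psi_k(\theta)^2\le C/k$.

On $[0,2B]$ we have $\Psi_k'\ge2\epsilon\varphi'(2B)$, and $\Psi_k(0)\le0\le\Psi_k(2B)$. So the root exists and $\mathbb E(x_{k+1}-\theta)^2\le C/k$. Since $G''\le c_1\varphi'(0)$, Lemma 1(iii) gives regret $O(\ln K)$.

*2) Proof for (b).* We assume that no such pair of channels exists and deduce the form of $p$.

Fix $a>0$. Let $F_0$ and $B_0$ be independent, with smooth densities supported in $[a,2a]$ and $[2a,3a]$. Put $D_0=F_0+B_0\le5a$. For $s\in[0,a]$, consider the channel
$$D^F=F_0+s,\qquad D^B=B_0-s+b\xi,\qquad o=-s,$$
where $\xi$ is an independent Bernoulli$(\eta)$ variable with $\eta<1$. The observation law does not depend on $s$.

Write $h_s^b,\Phi_s^b$ for the functions of this channel, and $h_s,\Phi_s$ when $\eta=0$. Then $h_s(x)=h_0(x+s)$, and $h_0$ is continuously differentiable.

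For $x>5a$, the numbers $\Phi_s^b(x)$ and $\Phi_0^b(x)$ cannot have strictly opposite signs. If they did, then by (3) and continuity, Lemma 2 would apply with $\tau=0$ and some $\ell<x-5a$, and would give linear regret.

For $b>x>5a$, (2) reads
$$\Phi_s^b(x)=\int_0^x\big(h_s^b(x)-h_s^b(t)\big)w_x(t)\,dt+\eta\,\mathbb E\int_x^{b+D_0}\big(h_s^b(x)-h_s^b(t)\big)\,dt.\tag{6}$$

**Case 1: $p$ is unbounded.** Fix $\nu>0$, set $\eta=\nu/P(b)$, and let $b\to\infty$ subject to (5). Then $\eta b\to0$, and Lemma 3 gives $h_s^b-h_s=O(1/b)$ on $[0,2b]$.

The first term of (6) therefore tends to $\Phi_s(x)$. The second equals
$$-\eta\,\mathbb E\big[P(b+D_0+Y)-P(x+Y)\big]+o(1),$$
where $Y$ is an independent copy of $D^F+V$ for $\eta=0$. By (5), $1\le P(b+z)/P(b)\le(1+z/b)^{m+2}$, and $Y$ has all moments. Dominated convergence gives
$$\Phi_s^b(x)\to\Phi_s(x)-\nu .$$

Both $\Phi_s(x)$ and $\Phi_0(x)$ are nonnegative. If they differed, a value of $\nu$ strictly between them would produce opposite signs for large $b$. Hence $\Phi_s=\Phi_0$ on $(5a,\infty)$.

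Differentiating (2) gives $\Phi_s'=h_s'\bar w$, and $\bar w$ does not depend on $s$. Thus $h_0'(x+s)=h_0'(x)$ for all $s\in[0,a]$, so $h_0$ is affine on $(5a,\infty)$. By (1), so is the corresponding $q$. Finally $p(t+a)\le q(t)\le p(t+2a)$, so $q\to p$ pointwise as $a\to0$. Therefore $p$ is affine.

**Case 2: $p$ is bounded and nonconstant.** Let $p_\infty=\sup p$ and $g=p_\infty-h_0$. Take $a$ so small that $p(8a)<p_\infty$. Then $g(6a)>0$.

Set $\eta=\nu/b$ and let $b\to\infty$. Now $|h_s^b-h_s|\le p_\infty\eta\,\mathbb EN$ everywhere, and $h_s(t)\to p_\infty$ as $t\to\infty$. So (6) gives
$$\Phi_s^b(x)\to\Phi_s(x)-\nu\,g(x+s).$$
Since $\nu>0$ is arbitrary, it follows as before that
$$\frac{\Phi_s(x)}{g(x+s)}=\frac{\Phi_0(x)}{g(x)}\qquad\text{whenever }x>5a\text{ and }g(x+s)>0 .$$

Let $n_s(x)=\int g(t+s)w_x(t)\,dt$, computed at $\eta=0$. Then $\Phi_s(x)=n_s(x)-g(x+s)\bar w(x)$ and $n_s'(x)=(1-\alpha)g(x+s)$. The last display therefore says that $(\ln n_s)'=(\ln n_0)'$. So $n_s=c_sn_0$ for a constant $c_s>0$, and differentiating gives
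$$g(x+s)=c_s\,g(x)\qquad\text{whenever }x>5a\text{ and }g(x+s)>0 .$$

If $g$ had a first zero $z>6a$, then taking $s=a$ and $x\uparrow z-a$ would give $0=c_ag(z-a)>0$. So $g$ is positive, and $(\ln g)'$ is constant on $(5a,\infty)$.

By (1), $p_\infty-q(t)=C_ae^{-\rho_at}$ on that interval. As $a\to0$, these functions converge pointwise to $p_\infty-p$, which is positive near $0$. Evaluating at two small arguments shows that $C_a$ and $\rho_a$ converge. Hence $p_\infty-p(t)=Ce^{-\rho t}$, and $\rho>0$ because $p\to p_\infty$. ∎

**Remark 4.** For $p(t)=t^2$, long delays are not needed. Here
$$\Phi(x)=\int(x^2-t^2)w_x\,dt+2(\mathbb ED^F+\mathbb EV)\int(x-t)w_x\,dt .$$
At $x=\theta$ the last integral is nonzero. Otherwise $\Phi(\theta)=0$ would make both integrals vanish, and then $\int(\theta-t)^2w_\theta\,dt=0$, which is impossible. Moving a small delay $\pm s$ from one direction to the other therefore gives $\Phi(\theta)$ opposite signs. By Lemma 2, arbitrarily small clock uncertainty forces linear regret around *every* channel with $\Pr(D<\theta)>0$.

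### B. Proof for Theorem 2

The main ingredient is a stability estimate for convolution square roots.

**Lemma 4.** Let $\mu,\mu'$ be laws on $[\epsilon,B]$ such that $\mu*\mu$ and $\mu'*\mu'$ are within Kolmogorov distance $\delta\le1/2$. Then $|\int\chi\,d(\mu-\mu')|$ is at most

(i) $C(\ln\frac1\delta)^{-r}$, if $r\ge1$ and $\chi$ has bounded weak derivatives of orders $0,\dots,r$ on $[\epsilon/2,2B]$;

(ii) $C\delta^\kappa$ for some $\kappa>0$, if $\chi$ is bounded and holomorphic on a complex neighborhood of $[\epsilon,B]$;

(iii) $C\delta$, if $\chi$ is a polynomial.

The constants depend on $\chi$ only through the stated bounds, the neighborhood, or the degree and size of the coefficients.

Let $\mu$ be the true delay law. Let $\delta_k$ be $|\alpha_k-\alpha|$ plus the Kolmogorov distance between $\mu_k*\mu_k$ and $\mu*\mu$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\delta_k^2\le C/k$. Hence $\delta_k\le k^{-1/4}$ outside an event of probability $Ck^{-1/2}$. Since $\Delta$ is bounded on $[0,2B]$, these events cost $O(\sqrt K)$ in total, and we discard them in (a)–(c).

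For $x\in[0,2B]$, we have $\mathbb EQ(L(x))=\int\chi_x\,d\mu$ and $h(x)=\int\tilde\chi_x\,d\mu$, where
$$\chi_x(y)=\mathbb EP(L(x)+y)-P(y),\qquad\tilde\chi_x(y)=\mathbb E\,p(x+V+y).$$

Replacing the round-trip law and $\alpha$ by their estimates changes $\mathbb EL(x)$ and $\chi_x$ by $O(\delta_k)$. To see this, condition on $N=j$ and couple the round-trip times by their quantiles. The $j$-th term changes by at most $C(1+j)^{m+1}\delta_k$, and the geometric weights and their $\alpha$-derivatives are summable against any polynomial. The same argument applies to $\tilde\chi_x$ in cases (b) and (d), where $p'$ has polynomial growth.

The remaining errors are $\int\chi_x\,d(\mu_k-\mu)$ and $\int\tilde\chi_x\,d(\mu_k-\mu)$, which Lemma 4 bounds. We mark quantities of the fitted channel with a hat.

*Parts (a) and (c).* The threshold $x_{k+1}$ minimizes $\hat\lambda(\cdot)$, so
$$\Delta(x_{k+1})\le C\sup_{x\le2B}|\hat\lambda(x)-\lambda(x)|.$$
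The functions $\chi_x$ are uniformly Lipschitz on $[\epsilon/2,2B]$, so Lemma 4(i) bounds this by $C/\ln k$. Under either hypothesis of (c), they are uniformly bounded and holomorphic near $[\epsilon,B]$, and Lemma 4(ii) gives a negative power of $k$. Summing over $k$ proves both parts.

*Parts (b) and (d).* Here $h'\ge c$, and $\hat h(x_{k+1})=\hat\lambda$. Thus
$$\Delta(x_{k+1})\le G(x_{k+1})\le C\big(h(x_{k+1})-\lambda\big)^2\le C\Big(\sup_{[0,2B]}|\hat h-h|+|\hat\lambda-\lambda|\Big)^2 .$$
For $p_r$, Lemma 4(i) bounds the right side by $C(\ln k)^{-2r}$. For a polynomial, Lemma 4(iii) bounds it by $C\delta_k^2$, whose mean is $O(1/k)$. Summing completes the proof. ∎

For Remark 3, fit $\mu_k$ directly to the observed forward delays. Lipschitz test functions then have mean-square error $O(1/k)$, uniformly, and the last display gives regret $O(\ln K)$.

### C. Proof for Theorem 3

We build two delay densities that differ by a fast oscillation. The oscillation almost cancels in the round trip, but a singularity of the penalty detects it. In case (c), let $d>0$ be a point at which $p$ is not analytic.

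**Step 1: The channels.** Put
$$w_*=(1-\alpha)d/2,\qquad a=w_*/8,\qquad I=[3d/4-a,\ 3d/4+a].$$
For a large frequency $\omega$, let $u$ be the probability density proportional to
$$\sigma(\omega y)\,e^{-\omega y^2}\,\mathbf 1\{|y|\le a\}.$$
Here $\sigma(y)=\big(\frac{\sin(y/8)}{y/8}\big)^2$ in cases (a) and (b), and $\sigma\equiv1$ in case (c). For $0<\beta\le1/8$ and a phase $\vartheta$, define $v$ by
$$v(y+d/4)=\beta u(y)\big(\cos(\omega y+\vartheta)-c_\omega\big),\qquad c_\omega=\int u(y)\cos(\omega y+\vartheta)\,dy .$$

**Lemma 5.** There is $c_*>0$ such that, for large $\omega$ and $\zeta=e^{-c_*\omega}$,
$$u\le C\omega,\qquad|c_\omega|\le\zeta,\qquad\|u*v\|_1\le\zeta .$$
In cases (a) and (b), also $u(y)\ge c\omega$ for $|y|\le1/\omega$.

For $b\ge d$ and $\eta\in[0,1/2]$, take the symmetric channels with delay densities
$$f^\pm=f_0\pm v,\qquad f_0(y)=(1-\eta)\,u(y-d/4)+\eta\,u(y-d/4-b).$$
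These are probability densities, because $\int v=0$ and $|v(y)|\le2\beta u(y-d/4)$. They are supported in $[d/8,\,b+d/2]$. Their round-trip densities differ by $4f_0*v$, so $\tau\le2\zeta$.

With probability $(1-\eta)^2\ge1/4$, both delays are short and $D\le d/2+2a\le\min I-a$. Otherwise $D>d$.

The number $b$ will be fixed independently of $\omega$, $\beta$ and $\vartheta$. Constants below do not depend on $\omega,\beta,\vartheta,\eta$ or $x\in I$.

**Step 2: Comparing the channels.** Define $T(t)=\int P(t+y)v(y)\,dy$. Then $T'(t)=\int p(t+y)v(y)\,dy$ is continuous. Put
$$M=\max_I|T'|,\qquad M_*=\sup_{t\ge0}\frac{|T(t)|+|T'(t)|}{(1+t)^{m+1}}\le C\beta,\qquad \mathcal E=\zeta+\beta^2M_* .$$
We claim that, for $x\in I$,
$$\frac{\Phi^+(x)-\Phi^-(x)}{2(1-\alpha)}=\bar w^+(x)T'(x)-(1-\alpha)(1-\eta)^2T(x)+T(0)+O(\mathcal E).\tag{7}$$

By Lemma 1(i), $\Phi(x)=\bar w(x)\mathbb Eq(x+V)-(1-\alpha)\mathbb EQ(L(x))$. Evaluating $\Phi^-$ with the round-trip law of channel $+$ changes it by $O(\zeta)$, since $\tau\le2\zeta$ and $N$ has geometric tails. Also $q^+-q^-=2T'$ and $Q^+-Q^-=2(T-T(0))$. With expectations under channel $+$, this gives
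$$\Phi^+(x)-\Phi^-(x)=2\bar w^+(x)\,\mathbb ET'(x+V)-2(1-\alpha)\big(\mathbb ET(L(x))-T(0)\big)+O(\zeta).$$

By Lemma 5, averaging $T(t+\cdot)$ or $T'(t+\cdot)$ against either component of $f_0$ gives $O(\zeta(1+t)^{m+1})$. The density of $D$ is $f_0*(f_0+2v)+v*v$, and $\|v*v\|_1\le4\beta^2$. Hence
$$|\mathbb ET(t+D)|+|\mathbb ET'(t+D)|\le C\mathcal E(1+t)^{m+1}.$$
So the event $N\ge1$ contributes $O(\mathcal E)$ to both expectations.

The event $N=0$ has probability $1-\alpha$. On it, $T'(x+V)=T'(x)$, and $T(L(x))$ has mean $(1-\eta)^2T(x)+\mathbb E[T(D);D>x]$. The last term is $O(\zeta)$, because $D>x$ requires a delay from the long component of $f_0$. This proves (7).

**Step 3: Choosing $x$.** The averages of $T$ and $T'$ against $u(\cdot-3d/4)$ are $O(\zeta)$. By continuity, each function is $O(\zeta)$ somewhere in $I$. Thus some $x'\in I$ has $|T'(x')|\le C\zeta$, and
$$\max_I|T|\le2aM+C\zeta=w_*M/4+C\zeta.\tag{8}$$

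If $|T(0)|\ge w_*M/2$, take $x=x'$. Otherwise let $x$ maximize $|T'|$ on $I$. This choice does not depend on $\eta$ or $b$. Since $w_*\le\bar w^+(x)\le C$, in both cases (7) and (8) give
$$|\Phi^+(x)-\Phi^-(x)|\ge cM-C\mathcal E\qquad\text{for every }\eta\in[0,1/2].\tag{9}$$

**Step 4: Choosing $b$ and $\eta$.** At $\eta=0$ we have $\Phi^\pm(x)\ge0$. It suffices to find $b$ and $\eta_0\le1/2$ at which both are negative, since continuity then gives an $\eta$ with
$$\Phi^+(x)+\Phi^-(x)=0.\tag{10}$$

Suppose $p$ is unbounded. The deadline penalty is treated in Step 6. Take $b$ as in (5) and $\eta_0=\nu/P(b)$. Lemma 3 gives
$$h^\pm(x)\le C_1+C\nu/b,\qquad C_1=\mathbb E\,p(2d(N+1)),$$
with $C$ independent of $b$. Since $h\ge p$ and $w_x\ge\eta_0$ on $[0,b]$,
$$\lambda^\pm(x)\ge\frac{\eta_0P(b)}{\bar w^\pm(x)}\ge\frac{\nu}{2d+2\eta_0b}.$$
Set $\nu=3d(C_1+1)$. Take $b$ so large that $2\eta_0b\le d$, $\eta_0\le1/2$ and $C\nu/b<1$. Then $h^\pm(x)<\lambda^\pm(x)$, which means $\Phi^\pm(x)<0$.

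**Step 5: The regret bound.** Suppose $\mathcal E\le cM$ for a sufficiently small $c$. By (9), (10) and (3), the two numbers $h^\pm(x)-\lambda^\pm$ have opposite signs and magnitude at least $c'M$.

Let $\Lambda$ be a Lipschitz constant of $h^\pm$ on $[0,d]$. We may always take $\Lambda=C\omega$, because
$$q^\pm(t+s)-q^\pm(t)\le s\,\|f^\pm\|_\infty\,p(t+s+B).$$
Relabel the channels if necessary, and apply Lemma 2 with $\gamma=c'M/2$ and $\ell=\min\{a,\gamma/\Lambda\}$. We obtain
$$\mathrm{Reg}^\star_K\ge cKM\min\{1,M/\Lambda\}\qquad\text{if }\mathcal E\le cM\text{ and }K\le c/\zeta.\tag{11}$$

**Step 6: Parts (a) and (b).** Let $p=p_r$ with $r\ge0$, and take $\vartheta=0$ and $m=r$.

The $(r+1)$-th derivative of $T'$ is $r!\,v(d-t)$. By Lemma 5, this is at least $c\beta\omega$ for $|t-3d/4|\le1/\omega$. Taking an $(r+1)$-th finite difference of $T'$ with step $1/((r+1)\omega)$ gives
$$M\ge c\beta\omega^{-r},\tag{12}$$
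with $c$ independent of $b$.

The moments of $v$ up to order $r+1$ are $O(\zeta)$. This follows by induction from the binomial formula for the moments of $u*v$. For $t\notin I$, both $p(t+\cdot)$ and $P(t+\cdot)$ are polynomials of degree at most $r+1$ on the support of $v$. Together with (8), this gives $M_*\le C(M+\zeta)$.

We now complete Step 4 for $p_0$. Here $T(0)=0$, so $x$ maximizes $|T'|$. Since $\int v=0$,
$$M=\Big|\int_{y<d-x}v(y)\,dy\Big|\le2\beta\int_{y<d-x}u(y-d/4)\,dy .$$
By (12), the last integral is bounded below. Since $f^\pm\ge u(\cdot-d/4)/4$, we get $1-h^\pm(x)\ge c_2>0$, independently of $b$, $\beta$ and $\omega$. Also $h^\pm=1$ on $[d,\infty)$. At $\eta_0=1/2$, (2) therefore gives $\Phi^\pm(x)\le x-c_2(b-d)/2$, which is negative for $b=d+2d/c_2$.

With $b$ fixed, take $\beta$ to be a small constant and $\omega=C\ln K$ with $C$ large. Both conditions in (11) then hold for large $K$.

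For $r=0$, (11) and (12) with $\Lambda=C\omega$ give $\mathrm{Reg}_K^\star\ge cK/\omega$. For $r\ge1$, the derivative $p_r'$ has polynomial growth, so we may take $\Lambda=C$. This gives $\mathrm{Reg}_K^\star\ge cK/\omega^{2r}$.

**Step 7: Part (c).** We use the Fourier–Bros–Iagolnitzer criterion [13, Ch. V]. A compactly supported distribution $f$ on $\mathbb R$ is real-analytic near $d$ if there are $c,C>0$ such that
$$\Big|\int f(y)\,e^{i\xi(t-y)-|\xi|(t-y)^2}dy\Big|\le Ce^{-c|\xi|}$$
for all real $\xi$ and all $t$ in a neighborhood of $d$.

Apply this to $f=p\,\mathbf 1_{[d-2a,d+2a]}$. For $|t-d|\le a$, the region $|y-t|>a$ contributes $O(e^{-a^2|\xi|})$, and the two signs of $\xi$ give conjugate values. Since $p$ is right-continuous and not analytic at $d$, the criterion must fail. So for every $\kappa>0$ there are arbitrarily large $\omega$ with
$$\max_{|t-d|\le a}\Big|\int p(t+y)u(y)e^{i\omega y}dy\Big|\ge e^{-\kappa\omega}.$$

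Take $\kappa<c_*/2$ and $\beta=e^{-\kappa\omega}$. Choose $\vartheta$ so that $e^{i\vartheta}$ times the maximizing integral is positive. Then $M\ge\beta(\beta-C\zeta)\ge\beta^2/2$, while $\mathcal E\le\zeta+C\beta^3=o(M)$.

At $K=\lfloor c/\zeta\rfloor$, (11) gives $\mathrm{Reg}^\star_K\ge cKe^{-4\kappa\omega}/\omega$. The upper limit in (c) is therefore at least $1-4\kappa/c_*$. The delay range does not depend on $\kappa$, so we may let $\kappa\to0$. Theorem 2(a) gives the reverse inequality. ∎

## VI. Conclusion

The logarithmic regret of [1] rests on the cancellation of the forward delay from the threshold equation. Among penalties of at most polynomial growth, only affine functions and saturating exponentials can be learned on all bounded delay ranges without synchronization. A symmetry assumption restores sublinear regret, but with round-trip observations a single jump or kink can leave the regret within a polylogarithmic factor of linear. We have not treated sampling frequency constraints, and we have not determined the smallest delay ranges on which the lower bounds hold.

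## References

[1] H. He, H. Tang, J. Pan, J. Wang, J. Song, and L. Tassiulas, "Age optimal sampling for unreliable channels under unknown channel statistics," arXiv:2412.18119.

[2] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, 2017.

[3] J. Pan, A. M. Bedewy, Y. Sun, and N. B. Shroff, "Optimal sampling for data freshness: Unreliable transmissions with random two-way delay," arXiv:2201.02929.

[4] H. Tang, Y. Chen, J. Wang, P. Yang, and L. Tassiulas, "Age optimal sampling under unknown delay statistics," arXiv:2202.13367.

[5] C.-H. Tsai and C.-C. Wang, "Distribution-oblivious online algorithms for age-of-information penalty minimization," *IEEE/ACM Trans. Netw.*, 2023.

[6] Y. Inoue, M. Mandjes, and L. Ravner, "Structure-aware online optimization of the age of information with unknown system statistics," arXiv:2610.13142.

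[7] J. Lundelius and N. Lynch, "An upper and lower bound for clock synchronization," *Inf. Control*, 1984.

[8] N. M. Freris, S. R. Graham, and P. R. Kumar, "Fundamental limits on synchronizing clocks over networks," *IEEE Trans. Autom. Control*, 2011.

[9] E. Uysal, O. Kaya, S. Baghaee, and H. B. Beytur, "Age of information in practice," arXiv:2106.02491.

[10] J. W. Pratt, "Risk aversion in the small and in the large," *Econometrica*, 1964.

[11] A. Meister, "Optimal convergence rates for density estimation from grouped data," *Statist. Probab. Lett.*, 2007.

[12] C. Duval and J. Kappus, "Nonparametric adaptive estimation for grouped data," arXiv:1606.01117.

[13] S. Berhanu, P. D. Cordaro, and J. Hounie, *An Introduction to Involutive Structures*. Cambridge Univ. Press, 2008.

## Appendix A: Proof for Lemma 1

In this proof, $\lambda$ denotes $\inf_x\lambda(x)$. Parts (iii) and (iv) show that it is the optimum over all policies.

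Let $F_k=R_k-S_k$. The penalty accrued on $[R_k,R_{k+1})$ is $P(L_k+F_{k+1})-P(F_k)$, and $F_{k+1}$ is independent of $L_k$. Hence
$$\mathrm{Reg}_K=\sum_{k=1}^K\mathbb E\big[Q(L_k)-\lambda L_k\big].\tag{13}$$

*(i)* Let $H(x)=\mathbb EQ(x+V)$. Then $H'=h$ and $H(0)=\alpha\mathbb EH(D)$, so
$$(1-\alpha)\mathbb EH(D)=\mathbb EH(D)-H(0)=\int_0^\infty h(t)\Pr(D>t)\,dt.$$
Moreover,
$$\mathbb EH(\max\{D,x\})-\mathbb EH(D)=\int_0^xh(t)\Pr(D\le t)\,dt .$$
These give the formula for $\mathbb EQ(L(x))$. Taking $p\equiv1$ gives the one for $\mathbb EL(x)$.

Thus $\lambda(x)$ is the $w_x$-weighted average of $h$. It is continuous in $x$ and nondecreasing for $x\ge2B$, so its minimum is attained in $[0,2B]$. That minimum is an average of $h$ over $[0,2B]$, so $h(\theta)=\lambda$ for some $\theta\in[0,2B]$.

Put $\tilde G(x)=\mathbb E[Q(x+V)-\lambda(x+V)]$, which differs from $G$ by a constant. Let
$$J(y)=\min_{x\ge y}\tilde G(x)=\tilde G(\max\{y,\theta\}).$$
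The function $\mathbb E\tilde G(\max\{D,x\})=\mathbb EL(x)(\lambda(x)-\lambda)$ has minimum zero, and $x=\theta$ minimizes the integrand for every $D$. Hence $\lambda(\theta)=\lambda$ and $\mathbb EJ(D)=0$.

*(ii)* We have $\Phi(x)=\bar w(x)(h(x)-\lambda(x))$, which gives the upper bound. The lower bound follows from
$$\bar w(\theta)(h(x)-\lambda)-\Phi(x)=(1-\alpha)\int_x^\theta\big(h(x)-h(t)\big)\Pr(D\le t)\,dt\le0 .$$

*(iii)* By (13), the contribution is $\mathbb E[G(\max\{D,x\})-G(\max\{D,\theta\})]$. The integrand is at most $G(x)$, because $G$ is convex with minimum $G(\theta)=0$.

*(iv)* Define
$$\Gamma(x)=(1-\alpha)(Q(x)-\lambda x)+\alpha\,\mathbb EJ(x+D).$$
Replacing $J$ by $\tilde G$ on the right gives $\tilde G(x)$, so $\Gamma=\tilde G$ on $[\theta,\infty)$. For $x<\theta$, (1) gives
$$\Gamma'(x)=h(x)-\lambda+\alpha\,\mathbb E\big(\lambda-h(x+D)\big)_+\le(1-\alpha)(h(x)-\lambda).$$
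Consequently, for all $x\ge y$,
$$\Gamma(x)-J(y)\ge(1-\alpha)\big(\tilde G(x)-J(y)\big)\ge0.\tag{14}$$

Fix an epoch $k$ and measure time from $S_k$. Let $Y_j$ be the time of its $j$-th feedback message, and let $Z_j\ge Y_j$ be the time of the next sample. Thus $Y_1=D_k$ and $Z_1=X_k$.

With probability $1-\alpha$ the sample taken at $Z_j$ is delivered, and $L_k=Z_j$. Otherwise $Y_{j+1}=Z_j+D$ with a fresh $D$. Therefore
$$\mathbb E[\Gamma(Z_j);M_k\ge j]=\mathbb E[Q(L_k)-\lambda L_k;M_k=j]+\mathbb E[J(Y_{j+1});M_k\ge j+1].$$
Sum over $j$. The sums converge absolutely, because waits are bounded and $M_k$ is geometric. Using $\mathbb EJ(Y_1)=0$, we obtain
$$\mathbb E[Q(L_k)-\lambda L_k]=\mathbb E\sum_{j\le M_k}\big(\Gamma(Z_j)-J(Y_j)\big).$$
Apply (14), keep only the term $j=1$, and use (13). ∎

## Appendix B: Proof for Lemma 2

Run the policy on both channels with the same losses and internal randomness, and couple the observations of each sample optimally. The expected number of samples up to the $K$-th delivery is $K/(1-\alpha)$. So all their observations agree, except with probability at most $K\tau/(1-\alpha)$.

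Suppose they agree and $D_k\le x-\ell$. Then $X_k$ is the same on both channels.

- If $X_k\ge x$, the $k$-th term of Lemma 1(iv) for channel $+$ is at least $G^+(x)-G^+(x-\ell)\ge\gamma\ell$.
- If $X_k<x$, the term for channel $-$ is at least $G^-(x)-G^-(x+\ell)\ge\gamma\ell$.

All terms are nonnegative, so summing over $k$ proves the lemma. ∎

## Appendix C: Proof for Lemma 3

The continuous function $P(z)/z^{m+2}$ is eventually positive and tends to zero. Its maximizer on $[n,\infty)$ satisfies (5), for every $n\ge1$.

Given $N$, the sum $D^F+V$ contains $2N+1$ one-way delays. The probability that one of them is long is at most $(2N+1)\eta$. For $t\le2b$, the argument $t+D^F+V$ is at most $z=4b(N+1)$, and
$$p(z)\le P(2z)/z\le(8(N+1))^{m+2}P(b)/b .$$
Multiply the two bounds and average over $N$. ∎

## Appendix D: Proof for Lemma 4

Let $\phi_1,\phi_2$ be the characteristic functions of $\mu,\mu'$, which are entire. Put $U=(\phi_1+\phi_2)/2$, $Z=\phi_1-\phi_2$ and $R=\ln(1/\delta)/(28B)$. Integration by parts gives
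$$|2U(z)Z(z)|=|\phi_1(z)^2-\phi_2(z)^2|\le2B\delta|z|e^{2B|z|}\le\delta e^{4B|z|}.$$

On the circle $|z|=2R$ we have $\ln|U|\le2BR$. By Jensen's formula, the mean of $\ln|U|$ over this circle is at least $\ln|U(0)|=0$. So the negative part of $\ln|U|$ has mean at most $2BR$.

The function $\ln|Z|$ is subharmonic, and the Poisson kernel of this circle is at most $3$ at points with $|z|\le R$. At such points $\ln|Z(z)|\le\ln\delta+8BR+6BR$, that is,
$$|Z(z)|\le\sqrt\delta\qquad\text{for all complex }|z|\le R.\tag{15}$$

*(i)* Multiply $\chi$ by a fixed smooth cutoff that equals $1$ on $[\epsilon,B]$ and is supported in $[\epsilon/2,2B]$. Let $\psi$ be a Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Put $\psi_R(y)=R\psi(Ry)$.

Taylor's formula gives $\|\chi-\chi*\psi_R\|_\infty\le CR^{-r}$. Fourier inversion and (15) give $|\int\chi*\psi_R\,d(\mu-\mu')|\le CR\sqrt\delta\le CR^{-r}$.

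*(ii)* By Cauchy's estimate and (15), the $j$-th moments of $\mu$ and $\mu'$ differ by at most $j!R^{-j}\sqrt\delta\le\sqrt\delta$ for $j\le R$. Bernstein's approximation theorem gives a polynomial of degree $n$ within $Ce^{-cn}$ of $\chi$ on $[\epsilon,B]$. It is bounded there, so the absolute values of its coefficients sum to at most $C^{n+1}$.

For $n\le R$, the total error is therefore at most $Ce^{-cn}+C^{n+1}\sqrt\delta$. Take $n=\lfloor c'\ln(1/\delta)\rfloor$ with $c'$ small.

*(iii)* The cumulants of $\mu$ are half those of $\mu*\mu$. Hence each moment of $\mu$ is a fixed polynomial in the moments of $\mu*\mu$. These moments are bounded and differ from those of $\mu'*\mu'$ by $O(\delta)$. ∎

## Appendix E: Proof for Lemma 5

Let $\tilde u(y)=\sigma(\omega y)e^{-\omega y^2}\le1$. Its integral over $[-a,a]$ is at least $c/\omega$. In cases (a) and (b), it is also at most $C/\omega$. This gives the pointwise bounds on $u$.

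In all cases, $\sigma$ is the characteristic function of a law on $[-1/4,1/4]$. So the Fourier transform of $\tilde u$ is an average of translates of $\sqrt{\pi/\omega}\,e^{-\xi^2/(4\omega)}$ by at most $\omega/4$. It is nonnegative, has integral $2\pi$, and is at most $Ce^{-\omega/64}$ for $|\xi|\ge\omega/2$.

For every $\xi$, one of $|\xi|$ and $|\xi-\omega|$ is at least $\omega/2$. Fourier inversion therefore gives
$$\Big|\int\tilde u(y)e^{i\omega y}dy\Big|+\big\|\tilde u*(\tilde u\,e^{i\omega\,\cdot})\big\|_\infty\le Ce^{-\omega/64}.$$

Truncating $\tilde u$ to $[-a,a]$ changes both terms by $O(e^{-a^2\omega})$, and normalizing multiplies them by at most $C\omega^2$. Since $u*v$ is supported in an interval of length $4a$, both $|c_\omega|$ and $\|u*v\|_1$ are exponentially small in $\omega$. ∎
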